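# Labelwise Regression and the Exact Approximation Ratio of Borda's Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Borda's rule aggregates rankings by sorting the labels by average position. Coppersmith, Fleischer and Rudra (2006) proved that it is a 5-approximation for Kemeny rank aggregation. Their tight examples are tournaments that do not arise from rankings, so the true ratio of the rule was left undetermined. We prove that it is exactly
$$1+\frac{2}{2-\theta^2}=4.56651\ldots,\qquad\text{where }\theta\tanh\theta=1,\ \theta>0 .$$
The upper bound holds for all weighted tournaments that satisfy the triangle inequality. Its proof uses isotonic regression to build a dual certificate. The lower bound holds for every tie-breaking rule, even when almost all voters submit the same ranking. We also obtain an oracle inequality, with optimal leading constant, for labelwise Label Ranking under arbitrary noise.

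## 1 Introduction

Rank aggregation asks for one ranking that summarizes a collection of rankings of $k$ labels. The task appears in voting, in web search (Dwork et al., 2001) and in preference learning (Korba et al., 2017). The standard objective, due to Kemeny, is the average Kendall tau distance to the input, and minimizing it is NP-hard. A common substitute is Borda's rule, which sorts the labels by average position.

The same rule underlies the labelwise approach to Label Ranking (LR). Fotakis, Kalavasis and Psaroudaki (2021) learn a map from features to rankings by fitting one nonparametric least-squares regressor to the position of each label and then sorting the fitted values. They analyze this method for noiseless rankings. With noisy rankings, the regressors estimate mean positions, so the method estimates a Borda ranking. The approximation ratio of Borda's rule is therefore the worst-case price of regressing and then sorting.

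We work in the following setting.

**Definition 1 (Ranking Weights).** A matrix $w\in[0,1]^{k\times k}$ with zero diagonal is *admissible* if it satisfies:

1. (Probability Constraints) $w_{ij}+w_{ji}=1$ for all $i\ne j$.
2. (Triangle Inequality) $w_{il}\le w_{ij}+w_{jl}$ for all $i,j,l$.

The *cost* of a ranking $\pi$ and the *mean position* of a label $i$ are
$$R(\pi)=\sum_{i,j:\ \pi(i)<\pi(j)}w_{ji},\qquad b_i=1+\sum_j w_{ji}.$$
A *Borda ranking* lists the labels in nondecreasing order of $b_i$.

A *profile* is a finite collection of rankings. If $\sigma$ is a random member of a profile, or any random ranking, then $w_{ij}=\Pr[\sigma(i)<\sigma(j)]$ is admissible. In that case $R(\pi)=\mathbf E[d_{KT}(\pi,\sigma)]$ and $b_i=\mathbf E[\sigma(i)]$.

### 1.1 Problem Formulation and Contribution

**Problem 1 (Ratio of Borda's Rule).** Determine $\rho^\star=\sup R(\beta)/\min_\pi R(\pi)$. The supremum ranges over all $k$, all profiles with positive optimal cost, and all their Borda rankings $\beta$.

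Coppersmith et al. (2006) proved $\rho^\star\le5$ using only the probability constraints, and showed that 5 is tight for unweighted tournaments. An unweighted tournament with a cycle violates the triangle inequality, so those examples give no lower bound on $\rho^\star$.

**Contribution 1.** We prove that Borda's rule is a $4.5665\ldots$-approximation for all admissible weights. In particular, the factor 5 is not tight for rank aggregation.

**Contribution 2.** We construct profiles whose ratio approaches the same constant. This resolves Problem 1.

**Contribution 3.** We show that the upper bound is stable when the mean positions are only estimated. This gives a guarantee for labelwise LR with no assumption on the noise.

### 1.2 Related Work

Kemeny aggregation admits a 2-approximation through Spearman's footrule (Dwork et al., 2001), better constants through pivoting (Ailon et al., 2008), and an approximation scheme (Kenyon-Mathieu and Schudy, 2007). A separate line of work asks how well the classical voting rules perform on this objective. Fagin et al. (2016) classify such rules according to whether they achieve a constant factor, and Mathieu and Mauras (2020) extend the analysis of Borda's rule to top-lists.

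**Comparison to Previous Work.** The factor 5 is still the one quoted in recent work (Phung and Hamel, 2026). For Problem 1 we know of no earlier upper bound below 5, and no earlier lower bound above 4. The proof of Coppersmith et al. passes through the footrule inequality of Diaconis and Graham (1977), which we do not use. Phung and Hamel (2026, Theorem 10) show that Copeland's rule is a 4-approximation on profiles. Our lower bound thus shows that Borda's rule is strictly worse than Copeland's in the worst case.

**Labelwise and Isotonic Regression.** Labelwise decomposition is due to Cheng et al. (2013). From Fotakis et al. (2021) we take the method studied in Corollary 2, which treats the position of each label as the response in a nonparametric regression. We use none of their theorems. The regression in our proof is isotonic distributional regression (see Henzi et al., 2021), computed through greatest convex minorants (Robertson et al., 1988).

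**Other Tools.** The sum over triples in Claim 3 is a continuous form of the curl and divergence calculus that Jiang et al. (2011) applied to ranking. Claim 5 treats two stochastically ordered conditional distributions at a time. Rockel (2026) uses a reduction of this kind for a different inequality involving Kendall's tau.

### 1.3 Notation

We write $\mathbb S_k$ for the set of rankings of $[k]$, and $\sigma(i)$ for the position of label $i$. The **Kendall tau** distance $d_{KT}(\pi,\sigma)$ counts the pairs that $\pi$ and $\sigma$ order differently. The Lebesgue measure of a set $A$ is $|A|$.

Let $\theta=1.1996786\ldots$ be the positive root of $\theta\tanh\theta=1$, and put
$$\lambda=\sqrt{\theta^2-1}=0.6627434\ldots,\qquad c=\frac{2}{2-\theta^2}=3.566517\ldots$$
The number $\lambda$ is known as the Laplace limit. We will use the identities
$$\lambda\sinh\theta=1,\qquad\lambda\cosh\theta=\theta. \tag{1}$$

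## 2 Our Results

### 2.1 Sorting Estimated Positions

Our main inequality bounds the distance from the sorted estimates to an arbitrary ranking.

**Theorem 1 (Upper Bound).** *Let $w$ be admissible and let $\hat b\in\mathbb R^k$. Let $\beta$ be any ranking that lists the labels in nondecreasing order of $\hat b_i$. Then, for every $\pi\in\mathbb S_k$,*
$$d_{KT}(\beta,\pi)\le c\,R(\pi)+\frac{c}{\theta^2}\,\|\hat b-b\|_1 .$$

Reversing the order of a pair changes the cost by at most 1, so $R(\beta)\le R(\pi)+d_{KT}(\beta,\pi)$. Since $c/\theta^2<2.48$, Theorem 1 gives
$$R(\beta)\le(1+c)\min_\pi R(\pi)+2.48\,\|\hat b-b\|_1. \tag{2}$$
Borda's rule is the case $\hat b=b$.

### 2.2 A Matching Family of Profiles

**Theorem 2 (Lower Bound).** *For every $\varepsilon\in(0,1/2)$ there is a profile with the following properties.*

1. *At least a $1-\varepsilon$ fraction of the voters submit the identity ranking, which is therefore the unique optimum.*
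2. *Every Borda ranking $\beta$ satisfies $R(\beta)\ge(1+c-\varepsilon)R(\mathrm{id})>0$.*

Together, the two theorems answer Problem 1.

**Corollary 1 (Exact Ratio).** *We have $\rho^\star=1+c=4.56651\ldots$ The ratio is the same for every tie-breaking rule, and it is unchanged if all admissible weights are allowed.*

### 2.3 Label Ranking under Arbitrary Noise

Let $(x,\sigma)$ be a feature vector and a ranking with any joint distribution. A predictor $h$ has risk $\mathcal R(h)=\mathbf E[d_{KT}(h(x),\sigma)]$. Put $b(x)=\mathbf E[\sigma\mid x]\in\mathbb R^k$. A regressor $\hat b$ has excess squared loss $\mathcal E(\hat b)=\mathbf E\|\hat b(x)-b(x)\|_2^2$.

**Corollary 2 (Labelwise LR).** *If $\hat h(x)$ is obtained by sorting $\hat b(x)$, then*
$$\mathcal R(\hat h)\le\rho^\star\inf_h\mathcal R(h)+2.48\sqrt{k\,\mathcal E(\hat b)} .$$
*No constant smaller than $\rho^\star$ is valid for all $k$, even when $\mathcal E(\hat b)=0$.*

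*Proof.* Apply (2) conditionally on $x$, take expectations and use the Cauchy–Schwarz inequality. For the last statement, let $\sigma$ be independent of $x$ and drawn from the profile of Theorem 2. ∎

**Remark 1.** The profiles of Theorem 2 satisfy Strict Stochastic Transitivity (Korba et al., 2017), and all their pairwise probabilities are within $\varepsilon$ of 0 or 1. These conditions, which make pairwise methods accurate, do not improve the constant for the labelwise method.

## 3 Technical Overview

**Proof Sketch of Theorem 1.** Take $\pi=\mathrm{id}$. We look for multipliers $y_i$ such that $\sum_i y_i\hat b_i\ge0$ follows from the order $\beta$ alone. We then compare $\sum_i y_i(b_i-i)$ with the cost $R(\mathrm{id})$.

To find the multipliers, we regress the position of each label in $\pi$ on its position in $\beta$. We use isotonic quantile regression at all quantile levels at once. The fitted curves spread the labels over a rectangle, whose horizontal coordinate is a position and whose vertical coordinate is a quantile level. The multiplier of a label is the average, over its region, of a fixed increasing function $y$ of the level. The optimality conditions of the regression give the required sign (Claim 1) and a bound on $d_{KT}(\beta,\pi)$ (Claim 2).

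Pairs of points of the rectangle fall into two classes. For pairs whose horizontal order agrees with $\pi$, we integrate the triangle inequality over triples (Claim 3). This step determines $y$ and $c$. The other pairs are handled two columns at a time, and they pay for all the inversions of $\beta$ (Claims 4 and 5). The full proof is in Appendix A.

**Proof Sketch of Theorem 2.** We split the labels into many short blocks and force Borda's rule to reverse almost all of them. A few voters each take a long window of blocks and move a prefix of every block to the end of the window. The prefix lengths grow along the window like a hyperbolic sine. With this choice, all gaps between consecutive mean positions in a block shrink at the same rate, so they all change sign together. The full proof is in Appendix B.

## A The Upper Bound: Statements and Proofs

We rename the labels so that $\pi=\mathrm{id}$. The proof consists of five claims, which are combined in Section A.5.

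### A.1 The Multiplier Function

Put $\kappa=c/\theta=2.97289\ldots$ For $v\in[-1,1]$ and $u\in[0,1]$ define
$$g(v)=\frac{\kappa v}{\sqrt{\lambda^2+v^2}},\qquad y(u)=g(2u-1),\qquad\varphi(u)=\operatorname{arsinh}\frac{2u-1}{\lambda}.$$
By (1), $\varphi$ increases from $-\theta$ to $\theta$, and $y=\kappa\tanh\varphi$. So $y$ is increasing, $y(1-u)=-y(u)$, and $|y|\le c/\theta^2$.

Let $T=\{(u',u):0<u'<u<1\}$. For a function $f$ on $[0,1]$, write $\Delta f(u',u)=f(u)-f(u')$. Since $\int_0^1y=0$,
$$\int_T\Delta y=2\int_0^1u\,y(u)\,du=\kappa\int_0^1\frac{v^2\,dv}{\sqrt{\lambda^2+v^2}}=\frac{\kappa\theta(1-\lambda^2)}2=1. \tag{3}$$

The derivative $g'(v)=\kappa\lambda^2(\lambda^2+v^2)^{-3/2}$ is even and decreases with $|v|$. We need the following evaluations:
$$g(0.4)<1.54,\quad g(0.7)<2.16,\quad g'(0.4)>2,\quad1.45<g'(0.7)<1.5,\quad g'(1)>0.75. \tag{4}$$

### A.2 Regressing One Ranking on the Other

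Let $X$ map each interval $(\beta(i)-1,\beta(i))$ onto $(i-1,i)$ with slope $-1$, and let $Z=X^{-1}$. Apart from the integers, which we ignore, these are measure-preserving bijections of $(0,k)$. Each label contributes $1/2$ to the measure of inverted pairs, so
$$K:=\big|\{(z',z):z'<z,\ X(z')>X(z)\}\big|=d_{KT}(\beta,\mathrm{id})+k/2. \tag{5}$$

**The fit.** For $x,s\in[0,k]$ let $G_x(s)=|\{z<s:X(z)>x\}|$. Let $\widehat G_x$ be the greatest convex minorant of $G_x$, and let $F_x$ be its right derivative. Thus $F_x$ is the isotonic regression of $\mathbf 1\{X>x\}$.

The function $G_x$ is concave between consecutive integers. Hence $\widehat G_x$ is piecewise linear with integer breakpoints, and it agrees with $G_x$ at these breakpoints and at $0$ and $k$. Its slope is given by the usual max–min formula, over integers $A,B\in[0,k]$:
$$F_x(s)=\max_{A\le s}\ \min_{B>s}\ \frac{G_x(B)-G_x(A)}{B-A}.$$
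So $F_x(s)$ is nondecreasing in $s$, and it is continuous and nonincreasing in $x$. Also $F_0=1$ and $F_k=0$.

On the rectangle $\Omega=(0,k)\times(0,1)$ define the fitted quantile $q(s,u)=\sup\{x:F_x(s)>u\}$. Then
$$q(s,u)>x\iff F_x(s)>u. \tag{6}$$
The function $q$ is nondecreasing in $s$ and nonincreasing in $u$. It maps Lebesgue measure on $\Omega$ to Lebesgue measure on $(0,k)$, because $|\{q>x\}|=\int_0^kF_x=k-x$.

We write points of $\Omega$ as $a=(s,u)$ and $a'=(s',u')$. The *label* of $a$ is $\ell(a)=\lceil q(a)\rceil$. Every label occupies area 1.

**Cells.** Call $t\in(0,1)$ *regular* if, for every $s$, the equation $F_x(s)=t$ has a unique solution $x$, and this solution is not an integer. The solution is then $q(s,t)$. There are at most $k$ distinct monotone functions $x\mapsto F_x(s)$, so all but countably many $t$ are regular.

For regular $t$, a *$t$-cell* is a maximal interval on which $q(\cdot,t)$ is constant. Consider a $t$-cell with endpoints $A<B$ and value $x$. It is the maximal interval on which $\widehat G_x$ has slope $t$. Therefore
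$$G_x(s)-G_x(A)\ge t(s-A)\quad\text{for }s\in[A,B],\text{ with equality at }s=B. \tag{7}$$

Moreover,
$$Z(x)\in(A,B). \tag{8}$$
To see this, note that the minimizers of $G_x(s)-ts$ over the integers lie in $[A,B]$ and include $A$ and $B$. Suppose that the non-integer $Z(x)$ lies outside $[A,B]$. For $x'$ close to $x$, the difference $G_{x'}-G_x$ is then uniformly small, and it is constant on $[A,B]$. So $A$ and $B$ remain minimizers, and $F_{x'}=t$ on $(A,B)$. This contradicts regularity.

**The upper part of the rectangle.** For regular $t$ let $H_t=\{z:X(z)<q(z,t)\}$. By (7), $H_t$ fills exactly a $1-t$ fraction of each $t$-cell. It fills at most that fraction of every initial segment of the cell. We also have:
$$Z\circ q\ \text{ maps Lebesgue measure on }\{(s,u)\in\Omega:u>t\}\text{ to Lebesgue measure on }H_t. \tag{9}$$
Indeed, let $u$ be regular and let $z=Z(q(s,u))$. By (8), $z$ is in the same $u$-cell as $s$, so $F_{X(z)}(z)=u$. By (6), $z\in H_t$ if and only if $u>t$. Since $Z\circ q$ preserves measure, (9) follows.

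**Claim 1 (Sign Condition).** $\displaystyle\int_\Omega y(u)\,\hat b_{\ell(a)}\,da\ge0$.

*Proof.* The function $\psi(z)=\hat b_{\lceil X(z)\rceil}$ is nondecreasing, because $\beta$ sorts $\hat b$. Since $y$ has mean zero,
$$y(u)=\int_0^1\big(\mathbf 1\{u>t\}-(1-t)\big)\,y'(t)\,dt.$$
By (9), the integral in the claim equals
$$\int_0^1y'(t)\int_0^k\big(\mathbf 1_{H_t}(z)-(1-t)\big)\,\psi(z)\,dz\,dt .$$
The function $\mathbf 1_{H_t}-(1-t)$ has total integral zero, and its integral over every initial segment is nonpositive. Hence its integral against the nondecreasing function $\psi$ is nonnegative. ∎

For two columns $s'<s$, define
$$U_{s',s}=\{(u',u)\in T:q(s,u)\le q(s',u')\},\qquad D_{s',s}=\{t:q(s,t)=q(s',t)\}.$$
Let $\Phi=\{(a,a'):s'<s,\ q(a)<q(a')\}$. Monotonicity of $q$ forces $u'<u$ on $\Phi$, and the pairs with $q(a)=q(a')$ form a null set. So, up to a null set, $\Phi$ consists of the pairs with $s'<s$ and $(u',u)\in U_{s',s}$.

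**Claim 2 (Counting Inversions).**
$$K\le\iint_{s'<s}\Big(|U_{s',s}|+3\int_{D_{s',s}}t(1-t)\,dt\Big)\,ds'\,ds.$$

*Proof.* Write $x=q(a)$ and $z=Z(x)$. Measure preservation and (6) give
$$K=\int_\Omega G_x(z)\,da,\qquad|\Phi|=\int_\Omega\widehat G_x(s)\,da .$$
Let $u$ be regular, and let $A<B$ be the endpoints of the $u$-cell of $s$. This cell contains $z$, by (8), so
$$G_x(z)-\widehat G_x(s)=\big(G_x(z)-\widehat G_x(z)\big)+u(z-s).$$
Let $\Lambda(t)$ be the sum of the squared lengths of the $t$-cells.

The slope of $G_x$ lies in $[0,1]$. So the first term is at most
$$\min\{(1-u)(z-A),\ u(B-z)\}\le u(1-u)(B-A).$$
Its integral over $\Omega$ is at most $\int_0^1t(1-t)\Lambda(t)\,dt$.

For the second term, write $u=\int_0^1\mathbf 1\{u>t\}\,dt$ and use (9):
$$\int_\Omega u(z-s)\,da=\int_0^1\Big(\int_{H_t}z\,dz-(1-t)\int_0^ks\,ds\Big)dt .$$
In a $t$-cell of length $L$, the set $H_t$ has measure $(1-t)L$. Its mean there exceeds the midpoint of the cell by at most $tL/2$. So the last display is at most $\frac12\int_0^1t(1-t)\Lambda(t)\,dt$.

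We conclude that $K\le|\Phi|+\frac32\int_0^1t(1-t)\Lambda(t)\,dt$. The claim follows because $\Lambda(t)/2$ is the measure of the pairs $s'<s$ with $t\in D_{s',s}$. ∎

### A.3 The Sharp Triangle Estimate

For a function $E$ on $T$ and $u_1<u_2<u_3$, put
$$\partial E(u_1,u_2,u_3)=E(u_1,u_3)-E(u_1,u_2)-E(u_2,u_3).$$

**Claim 3.** *Let $P:\Omega\times\Omega\to[0,1]$ be measurable, and suppose that $P(a,a')\le P(a,a'')+P(a'',a')$ for all $a,a',a''$. Then*
$$\iint_{s<s',\ u>u'}\big(y(u)-y(u')-c\big)\,P(a,a')\,da\,da'\le0.$$

*Proof.* On $T$ define $f(u',u)=\iint_{s<s'}P((s,u),(s',u'))\,ds\,ds'$. Put
$$e=\frac f{\Delta\varphi},\qquad\Psi=\Delta\varphi\cdot(\Delta y-c).$$
We have to show that $\int_T\Psi e\le0$.

*Step 1: $\partial e\le0$.* Fix $u'<t<u$ and $\alpha\in(0,1)$. Apply the triangle inequality with the middle point $a''=(r,t)$, where $r=s+\alpha(s'-s)$, and integrate over $s<s'$. The maps $(s,s')\mapsto(s,r)$ and $(s,s')\mapsto(r,s')$ send the domain of integration injectively into itself. Their Jacobians are $\alpha$ and $1-\alpha$. Hence
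$$f(u',u)\le\frac{f(t,u)}\alpha+\frac{f(u',t)}{1-\alpha}.$$
The choice $\alpha=\Delta\varphi(t,u)/\Delta\varphi(u',u)$ gives $e(u',u)\le e(t,u)+e(u',t)$.

*Step 2: $\partial\Psi\ge0$.* Expanding the product gives
$$\partial\Psi=\Delta\varphi(u_1,u_2)\,\Delta y(u_2,u_3)+\Delta\varphi(u_2,u_3)\,\Delta y(u_1,u_2)\ge0 .$$

*Step 3: $\Psi$ has zero marginals.* Extend $\Psi$ antisymmetrically to $(0,1)^2$, so that
$$\Psi(u',u)=\big(\varphi(u)-\varphi(u')\big)\big(|y(u)-y(u')|-c\big).$$
Fix $u$, write $\varphi=\varphi(u)$, and substitute $\tau=\varphi(u')$. We have $du'=\frac\lambda2\cosh\tau\,d\tau$ and $c=\kappa\theta$. Thus
$$\int_0^1\Psi(u',u)\,du'=\frac{\kappa\lambda}{2\cosh\varphi}\int_{-\theta}^\theta(\varphi-\tau)\big(|\sinh(\varphi-\tau)|-\theta\cosh\varphi\cosh\tau\big)\,d\tau .$$
The first part of the last integral is
$$\Big[r\cosh r-\sinh r\Big]_{\theta-\varphi}^{\theta+\varphi}=2\varphi\cosh\varphi\cosh\theta+2(\theta\sinh\theta-\cosh\theta)\sinh\varphi .$$
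The part subtracted from it is $2\varphi\cosh\varphi\cdot\theta\sinh\theta$. Since $\theta\sinh\theta=\cosh\theta$, the integral vanishes.

*Step 4: conclusion.* For $C>0$ let $e_C=\min\{e,C\}$. Since $e\ge0$, we still have $\partial e_C\le0$. Extend $e_C$ antisymmetrically, and write $\Psi_{ij}=\Psi(u_i,u_j)$ and $e_{ij}=e_C(u_i,u_j)$. Then
$$\begin{aligned}
0\ge6\int_{u_1<u_2<u_3}\partial\Psi\,\partial e_C
&=\int_{(0,1)^3}(\Psi_{12}+\Psi_{23}+\Psi_{31})(e_{12}+e_{23}+e_{31})\\
&=3\int_{(0,1)^3}(\Psi_{12}+\Psi_{23}+\Psi_{31})\,e_{12}=6\int_T\Psi e_C .
\end{aligned}$$
The last equality uses Step 3 to integrate out $u_3$. Finally, $|\Psi e_C|\le|\Delta y-c|\,f$ is bounded, so we may let $C\to\infty$. ∎

### A.4 An Inequality for Two Columns

Call $U\subseteq T$ *upward closed* if, whenever $(u',u)\in U$, every $(t',t)\in T$ with $t'\le u'$ and $t\ge u$ is also in $U$. For an interval $J$, let $T_J=T\cap J^2$.

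**Claim 4.** *Let $\eta\in C^1[0,1]$. Suppose that $\eta'$ is nonnegative, symmetric about $1/2$, and nonincreasing on $[1/2,1]$. If $V$ is the complement in $T$ of an upward closed set, then*
$$\int_V\Delta\eta\le\mu|V|,\qquad\text{where }\mu=2\int_T\Delta\eta .$$

*Proof.* First let $V=T_J$, where $J$ has length $L$ and midpoint $t_0$. Then
$$\int_{T_J}\Delta\eta=\int_0^1\eta'(t)\big(L^2/4-(t-t_0)^2\big)_+\,dt.$$
The superlevel sets of the two factors are intervals centered at $1/2$ and at $t_0$. So the integral is largest when $t_0=1/2$. In that case the second factor is at most $L^2t(1-t)$. The integral is therefore at most $L^2\int_T\Delta\eta=\mu|T_J|$.

In general, up to a null set, $V=\{(u',u):\psi(u)<u'<u\}$ for a nondecreasing function $\psi$ with $0\le\psi(u)\le u$. The functions $\psi(\lfloor Nu\rfloor/N)$ converge to $\psi$ almost everywhere as $N\to\infty$. So it suffices to treat step functions, with value $\psi_j$ on $[j/N,(j+1)/N)$, where
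$$0=\psi_0\le\psi_1\le\dots\le\psi_{N-1},\qquad\psi_j\le j/N.$$

The quantity $\int_V(\Delta\eta-\mu)$ is convex on this polytope. Indeed, the derivative of $\int_\psi^u(\eta(u)-\eta(u')-\mu)\,du'$ in $\psi$ is $\eta(\psi)-\eta(u)+\mu$, which is nondecreasing. So the maximum is attained at a vertex.

At a vertex, a maximal run of equal coordinates that starts at index $j$ has value $j/N$, since otherwise the run could be shifted both up and down. Then $V$ is a disjoint union of triangles $T_J$, and the first case applies. ∎

**Claim 5.** *Let $U\subseteq T$ be upward closed and let $D\subseteq(0,1)$ be measurable. Let $p:T\to[0,1]$ be measurable and zero outside $U$. Suppose that, whenever $u'<t<u$ and $t\in D$, we have $(u',u)\in U$ and $\partial p(u',t,u)\le0$. Then*
$$\int_U\big(\Delta y-(\Delta y-c)\,p\big)\ge|U|+3\int_Dt(1-t)\,dt .$$

*Proof.* Let $A(t)=|\{(u',u)\in U:u'<t<u\}|$. For $t\in D$ we have $A(t)=t(1-t)$.

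*Step 1: removing $p$.* Let $\gamma(t)=2$ when $|2t-1|\le0.4$, and $\gamma(t)=3/2$ otherwise. Put
$$\chi(u)=\int_{1/2}^u\gamma(t)\,dt-(1-u)\gamma(u).$$
We check that $y(u)-c/2\le\chi(u)$. Write $v=2u-1$, and use (4) and $c/2>1.78$.

- If $|v|\le0.4$, then $\chi=2v-1$. The function $g(v)-2v$ is increasing on this range, so $y-\chi<1.54-0.8+1=1.74$.
- If $v>0.4$, then $\chi=1.5v-0.65$. The function $g$ is concave on this range, so it lies below its tangent at $0.7$. Hence $y-\chi<2.16-1.05+0.05\cdot0.3+0.65=1.775$.
- If $v<-0.4$, then $\chi=1.5v-0.85$. By convexity of $g$ on $[-1,0]$, we have $g(v)\le g(1)v\le1.5v$. Hence $y-\chi\le0.85$.

It follows that $\Delta y(u',u)-c\le\chi(u)+\chi(1-u')$. By the symmetry of $\gamma$,
$$\chi(u)+\chi(1-u')=\int_{u'}^u\gamma-(1-u)\gamma(u)-u'\gamma(u').$$
This is exactly the coefficient of $p(u',u)$ in the integral of $\gamma(u_2)\,\partial p(u_1,u_2,u_3)$ over ordered triples. We have $\partial p\le0$ when $u_2\in D$, and $\partial p\le\mathbf 1_U(u_1,u_3)$ always. Therefore
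$$\int_T(\Delta y-c)\,p\le\int_{u_1<u_2<u_3}\gamma(u_2)\,\partial p\le\int_{(0,1)\setminus D}\gamma(t)A(t)\,dt. \tag{10}$$

*Step 2: splitting $y$.* Let $\bar\gamma=\min\{2,y'\}$. Since $y'(t)=2g'(2t-1)$, (4) shows that $\bar\gamma\ge3/2$ everywhere and that $\bar\gamma=2$ for $|2t-1|\le0.7$. In particular, $\gamma\le\bar\gamma$.

Let $\eta$ be a primitive of $y'-\bar\gamma=(y'-2)_+$. It satisfies the hypotheses of Claim 4, and $\int_U\Delta y=\int_U\Delta\eta+\int_0^1\bar\gamma A$. So (10) gives
$$\int_U\big(\Delta y-(\Delta y-c)\,p\big)\ge\int_U\Delta\eta+\int_D\bar\gamma(t)\,t(1-t)\,dt .$$
Put $\omega(t)=(3-\bar\gamma(t))\,t(1-t)$. It remains to prove that
$$\int_U(\Delta\eta-1)\ge\int_D\omega. \tag{11}$$

*Step 3: the gaps of $D$.* The bounds on $\bar\gamma$ give $t(1-t)\le\omega(t)\le1/4$. Hence $M:=\int_0^1\omega$ lies in $[1/6,1/4]$. By (3),
$$\int_T(\Delta\eta-1)=\frac12-\int_0^1\bar\gamma(t)\,t(1-t)\,dt=M .$$
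Claim 4, applied to $V=T\setminus U$, now yields
$$\int_U(\Delta\eta-1)\ge M-2M|V| .$$

Let $J$ range over the components of the interior of $(0,1)\setminus D$. If $(u',u)\in V$, then no point of $D$ lies strictly between $u'$ and $u$. So $V$ is covered by the triangles $T_J$, up to a null set, and $2|V|\le\sum_J|J|^2$.

Every interval $J\subseteq(0,1)$ of length $L$ satisfies $\int_J\omega\ge ML^2$:

- If $L\le1/2$, then $\int_J\omega\ge\int_0^Lt(1-t)\,dt\ge L^2/3\ge ML^2$.
- If $L\ge1/2$, then $M(1+L)\ge1/4$, so $\int_J\omega\ge M-(1-L)/4\ge ML^2$.

Thus $M-2M|V|\ge M-\sum_J\int_J\omega\ge\int_D\omega$. This proves (11). ∎

### A.5 Proof of Theorem 1

Put $P(a,a')=w_{\ell(a')\ell(a)}$. Since $w$ is admissible, $P$ satisfies the hypothesis of Claim 3. We bound
$$S=\int_\Omega y(u)\big(b_{\ell(a)}-\ell(a)\big)\,da$$
from both sides. Below, $\Delta y$ stands for $y(u)-y(u')$.

**Upper bound on $S$.** The probability constraints give $b_i-i=\sum_{j>i}w_{ji}-\sum_{j<i}w_{ij}$. Each label has area 1, and $w_{ii}=0$. Hence
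$$R(\mathrm{id})=\iint_{q(a)<q(a')}P,\qquad S-c\,R(\mathrm{id})=\iint_{q(a)<q(a')}(\Delta y-c)\,P .$$
Split the last domain into three parts.

- The pairs with $u\le u'$ contribute at most 0, since the integrand is nonpositive.
- Almost every pair with $u>u'$ and $s<s'$ belongs to the domain, by monotonicity of $q$. By Claim 3, these pairs contribute at most 0 in total.
- The remaining pairs form $\Phi$, up to a null set.

Therefore
$$S\le c\,R(\mathrm{id})+\int_\Phi(\Delta y-c)\,P. \tag{12}$$

**Lower bound on $S$.** Since $y$ has mean zero, $\int_\Omega y(u)\,s\,da=0$. So
$$S=\int_\Omega y\,b_\ell+\int_\Omega y\,(s-q)-\int_\Omega y\,(\ell-q).$$

By Claim 1 and $|y|\le c/\theta^2$, the first integral is at least $-(c/\theta^2)\|\hat b-b\|_1$.

For the second integral, note that $s=|\{a':s'<s\}|$ and $q(a)=|\{a':q(a')<q(a)\}|$. Hence
$$s-q(a)=|\{a':(a,a')\in\Phi\}|-|\{a':(a',a)\in\Phi\}|,$$
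and the second integral equals $\int_\Phi\Delta y$.

For a uniformly random point of $\Omega$, both $u$ and $\ell-q$ are uniform on $(0,1)$. By the rearrangement inequality and (3), the third integral is at most $k\int_0^1u\,y(u)\,du=k/2$.

Combining these three facts with (12), we get
$$c\,R(\mathrm{id})+\frac c{\theta^2}\|\hat b-b\|_1+\frac k2\ge\int_\Phi\big(\Delta y-(\Delta y-c)\,P\big). \tag{13}$$

**Conclusion.** Fix $s'<s$. Let $U=U_{s',s}$ and $D=D_{s',s}$, and put
$$p(u',u)=\mathbf 1_U(u',u)\,P\big((s,u),(s',u')\big).$$
The set $U$ is upward closed, because $q$ is nonincreasing in its second argument. If $t\in D$ and $u'<t<u$, then
$$q(s,u)\le q(s,t)=q(s',t)\le q(s',u').$$
So the pairs $(u',u)$, $(u',t)$ and $(t,u)$ all lie in $U$. The points $(s,t)$ and $(s',t)$ have the same label, so the triangle inequality gives $\partial p(u',t,u)\le0$.

Thus Claim 5 applies to every pair of columns. We integrate it over $s'<s$ and use Claim 2. This shows that the right side of (13) is at least $K$. By (5), $K=d_{KT}(\beta,\mathrm{id})+k/2$, and the theorem follows. ∎

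## B The Lower Bound: Construction and Proof

Fix $\delta\in(0,1)$ with $c\delta<\varepsilon$, and let $m\to\infty$. All error terms below are uniform in the indices.

**The profile.** Put $W=m^2$, $N=m^3$ and $k=mN$. Divide the labels into $N$ *blocks* of $m$ consecutive labels. A *window* is a sequence of $W$ consecutive blocks. For $j\in[W]$ define
$$\tau_j=-\theta+\frac{2\theta j}W,\qquad d_j=\Big\lfloor m\,\nu(\tau_j)+\frac12\Big\rfloor,\qquad\text{where }\nu(\tau)=\frac{1+\lambda\sinh\tau}2 .$$
By (1), $\nu$ increases from 0 to 1 on $[-\theta,\theta]$. So $0\le d_j\le m$.

There is one voter for each of the $N-W+1$ windows. For this voter, the first $d_j$ labels of the $j$-th block of the window are *delayed*. Labels outside the window keep their positions in the identity ranking. Inside the window, the voter lists the undelayed labels in increasing order, followed by the delayed labels in increasing order.

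We then add voters who submit the identity, until the total number of voters is
$$n=\Big\lfloor\frac{(1-\delta)W^2}{2\theta^2}\Big\rfloor .$$
The window voters form a fraction at most $N/n=O(1/m)$ of the profile. This gives the first property of Theorem 2.

**Displacements.** In the ranking of a window voter, each delayed label of the $j$-th block moves $l_j$ places later, and each undelayed label of that block moves $r_j$ places earlier, where
$$l_j=\sum_{j'\ge j}(m-d_{j'}),\qquad r_j=\sum_{j'\le j}d_{j'} .$$
Put $Q=mW/(2\theta)$. Comparing these sums with integrals and using (1), we obtain
$$l_j=Q\Big(\frac{\lambda\cosh\tau_j-\tau_j}2+O(1/m)\Big),\qquad r_j=Q\Big(\frac{\lambda\cosh\tau_j+\tau_j}2+O(1/m)\Big). \tag{14}$$

**Claim 6.** $\displaystyle R(\mathrm{id})=(1+o(1))\frac{Nm^2}{2c(1-\delta)}$.

*Proof.* A window voter inverts $\sum_jd_jl_j$ pairs. By (14), this number is $(1+o(1))Q^2$ times
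$$\frac14\int_{-\theta}^\theta(1+\lambda\sinh\tau)(\lambda\cosh\tau-\tau)\,d\tau=\frac\lambda4\int_{-\theta}^\theta(\cosh\tau-\tau\sinh\tau)\,d\tau=\frac{2-\theta^2}2=\frac1c .$$
Multiplying by $(N-W+1)/n$ gives the claim. ∎

**Claim 7.** *For large $m$, the mean positions are strictly decreasing within every block whose index lies between $W$ and $N-W+1$.*

*Proof.* For each $j\in[W]$, such a block is the $j$-th block of exactly one window. Let $i$ be its $d$-th label, where $1\le d\le m-1$. The voter of that window moves $i$ and $i+1$ by the same amount unless $d_j=d$. Hence
$$b_i-b_{i+1}=-1+\frac1n\sum_{j:\ d_j=d}(l_j+r_j).$$

Let $\tau=\nu^{-1}(d/m)$. The derivative $\nu'=\frac\lambda2\cosh$ is smooth and bounded away from zero. So the condition $d_j=d$ says that $\tau_j$ lies in an interval around $\tau$ of length
$$(1+O(1/m))\,\frac{2}{m\lambda\cosh\tau}.$$
The points $\tau_j$ have spacing $2\theta/W$, and $W=m^2$. The number of such $j$ is therefore $(1+O(1/m))\,W/(\theta m\lambda\cosh\tau)$.

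By (14), each of them has $l_j+r_j=(1+O(1/m))\,Q\lambda\cosh\tau$. So the sum equals $(1+O(1/m))\,W^2/(2\theta^2)$, whatever the value of $d$. It follows that
$$b_i-b_{i+1}=-1+\frac{1+O(1/m)}{1-\delta}>0$$
for large $m$. ∎

*Proof of Theorem 2.* By Claim 7, every Borda ranking $\beta$ satisfies
$$d_{KT}(\beta,\mathrm{id})\ge(N-2W)\binom m2=(1-o(1))\frac{Nm^2}2 .$$
Every pair $i<j$ has $w_{ji}\le N/n=o(1)$. So each pair that $\beta$ inverts adds $1-2w_{ji}=1-o(1)$ to the cost. By Claim 6,
$$\frac{R(\beta)}{R(\mathrm{id})}\ge1+(1-\delta)c-o(1).$$
This exceeds $1+c-\varepsilon$ for large $m$. ∎
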